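# Generalized collective quantum tomography: exact minimax errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective tomography estimates a quantum state, detector or process from $N$ experiments, each acting jointly on $n$ copies. Xiao et al. showed that closed-form algorithms reach mean squared error (MSE) $O(1/N)$ in all three tasks. We determine the best worst-case constant in front of $1/N$. For states and processes of dimension $d$, it is given by an explicit sum over Young diagrams. The formula is exact for two copies in every dimension, and for any number of copies once $d$ is large enough. For detectors we obtain the exact constant for all parameters. When $1\ll n\ll d^2$, the constants for states and processes are asymptotic to $\frac{27\pi^2}{256}d^2n^{-3/2}$ and $\frac{27\pi^2}{256}d^6n^{-3/2}$. In this range, ancillas and coherent sequential control do not improve the leading term.

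## I. Introduction

Quantum state tomography (QST), detector tomography (QDT) and process tomography (QPT) identify the three components of a quantum experiment. Their accuracy depends on how many copies are available and how many can be handled together.

Experiments on single copies are well understood. For QST, Gill and Massar [2] bounded the Fisher information of a measurement, and Scott [3] identified the best measurements for linear reconstruction. For QDT, optimal probe states were studied in [4]. For QPT, linear schemes were optimized in [5], and the optimal order of the query complexity was found in [6]. That order is also known when coherence is unlimited; see [7] and its references.

For collective measurements on $n$ copies, Zhu and Hayashi [8] proved a sharp Fisher information inequality for $n=2$ and solved the two-copy qubit problem. Zhang and Hayashi [9] used Schur–Weyl duality to simplify the computation of finite-copy bounds. Chen, Li and Liu [10] discovered the $\sqrt n$ gain per copy in QST. Pelecanos, Spilecki and Wright [11] gave an estimator with MSE at most $(2d^2n^{-3/2}+2d/n)/N$, and lower bounds of matching order followed in [12], [13]. For $1\ll n\ll d^2$, the bounds of [11], [12] place the optimal coefficient of $d^2n^{-3/2}/N$ between $1/2$ and $2$.

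Xiao et al. [1] extended collective tomography to detectors and processes, with identical (I) or distinct (D) copies. Their Theorems 1–3 give MSE $O(1/N)$ under a rank condition, with an unspecified constant. The results above do not identify the best constant, even for two copies of a general qudit. Our contributions are the following.

1. For I-QST we find the exact minimax constant for $n\le2$ and all $d$, and for every $n$ and all large $d$. We also find its leading term uniformly for $n=o(d^2)$. The coefficient between $1/2$ and $2$ is $27\pi^2/256\approx1.041$.
2. For I-QDT we find the exact constant for all parameters.
3. For I-QPT we prove the analogues of item 1. The leading term for $n=o(d^2)$ remains optimal among ancilla-assisted and sequential experiments.
4. For D-QST, D-QDT and D-QPT we find the exact constants in every dimension.

We use Keyl's measurement [14] and the two-stage method of [2]. The lower bound for states is implicit in [10], [12]. The main new steps are to show that no state is harder than the maximally mixed one, and to control sequential experiments.

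Section II formulates the problem. Section III gives the algorithm and its error analysis. Section IV presents examples, and Section V concludes. Auxiliary lemmas are in the Appendix.

*Notation:* $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_\infty$ is the operator norm. The traceless part of $H$ is $H^\circ$. The top-left $k\times k$ corner of $G$ is $G_{[k]}$. On a tensor product, $H^{[k]}$ is $H$ acting on factor $k$, $\psi^{(k)}$ is the $k$-th marginal of a state $\psi$, and $\mu(\psi)=\sum_k\psi^{(k)}$. Throughout, $d\ge2$ and $\theta=\sqrt n/d$. The constant $C$ may change between lines. It and the constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. Problem formulation

### A. Preliminary knowledge

A partition $\lambda\vdash n$ has row lengths $\lambda_i$, column lengths $\lambda'_j$, and $m_\lambda$ standard tableaux. The content of the box in row $i$ and column $j$ is $c=j-i$. Let $\Pi_\lambda$ be the corresponding central projector of $\mathbb C[S_n]$, acting on $(\mathbb C^d)^{\otimes n}$ through permutations. The Plancherel and Schur–Weyl weights are

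$$
\mathrm{Pl}(\lambda)=\frac{m_\lambda^2}{n!},\qquad 
w_\lambda=\frac{\operatorname{Tr}\Pi_\lambda}{d^n}=\mathrm{Pl}(\lambda)\prod_{\text{boxes}}\Big(1+\frac cd\Big).
$$

Our results are expressed through

$$
\begin{aligned}
\gamma_{n,d}&=\sum_{\lambda\vdash n} w_\lambda\|\lambda\|^2-\frac{n^2}{d},&
V_{n,d}&=\frac{(d^2-1)^2}{d^2\,\gamma_{n,d}},\\
\Gamma_n&=\sum_{\lambda\vdash n}\mathrm{Pl}(\lambda)\|\lambda\|^2,&
\kappa_d&=d^2(d^2+d-1).
\end{aligned}\tag{1}
$$

Lemma 4 shows that $\Gamma_n\sim\frac{256}{27\pi^2}n^{3/2}$. In particular, $\Gamma_n/n^{3/2}$ lies between two positive absolute constants.

We use three standard facts [15]–[17].

- Measuring $\{\Pi_\lambda\}$ on $\rho^{\otimes n}$ gives the law of the Robinson–Schensted–Knuth shape of $n$ independent letters drawn from the spectrum of $\rho$. Independent uniform real letters give the law $\mathrm{Pl}$.
- By Greene's theorem, $\lambda_1+\dots+\lambda_j$ is the largest size of a union of $j$ weakly increasing subsequences of the word.
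- The central projectors of $S_1\subset\dots\subset S_n$ commute, and their nonzero products $\Pi_{\mathsf T}$ are indexed by standard tableaux. On $\Pi_{\mathsf T}$, the element $J_k=\sum_{l<k}(l\,k)$ acts as the content $c_k$ of box $k$. The coefficient of the identity in $\Pi_\lambda$ is $\mathrm{Pl}(\lambda)$.

For $G>0$, define

$$
D_\lambda(G)=\prod_{j=1}^{\lambda_1}\det G_{[\lambda'_j]},\qquad
\Lambda_\lambda(G)=\nabla\ln D_\lambda(G)=\sum_{j=1}^{\lambda_1}\big(G_{[\lambda'_j]}\big)^{-1}\oplus0 .
$$

Thus $\Lambda_\lambda(I)=\operatorname{diag}(\lambda)$. Keyl's measurement [14], [15] on $\rho^{\otimes n}$ returns a partition $\lambda$ and a unitary $U$. The outcome density with respect to Haar measure, and its logarithmic gradient in $\rho$, are

$$
w_\lambda D_\lambda(G)\quad\text{and}\quad S=d\,U\Lambda_\lambda(G)U^\dagger,\qquad\text{where }G=d\,U^\dagger\rho U.\tag{2}
$$

For Hermitian $B$ and traceless Hermitian $H$, Schur's lemma gives

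$$
\int(\operatorname{Tr}BU^\dagger HU)^2\,dU=\frac{\|B^\circ\|^2\|H\|^2}{d^2-1}.\tag{3}
$$

For traceless Hermitian $\Delta$, let $\mathcal J_\Delta H=(\Delta H+H\Delta)^\circ$ act on traceless Hermitian matrices. Then

$$
\operatorname{Tr}\mathcal J_\Delta=0,\qquad \operatorname{Tr}\mathcal J_\Delta^2=(2d-8/d)\|\Delta\|^2.\tag{4}
$$

Indeed, on all Hermitian matrices the eigenvalues of $H\mapsto\Delta H+H\Delta$ are the pairwise sums of those of $\Delta$, and the unit vector $I/\sqrt d$ is sent to $2\Delta/\sqrt d$.

### B. Generalized collective QST, QDT and QPT

The unknown matrix $X$ is one of the following:

- a state, $X=\rho$;
- a detector with $L\ge2$ outcomes, $X=\sum_l|l\rangle\langle l|\otimes P_l^T$;
- a trace-preserving process, $X=\sum_{j,k}\mathcal E(|j\rangle\langle k|)\otimes|j\rangle\langle k|$.

In each case $\mathbb E\|\hat X-X\|^2$ is the MSE used in [1]. The physical matrices form a compact convex set. Write $\mathcal T$ for the span of its differences and $X_*$ for its element proportional to the identity.

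An *experiment* is as in [1]. In I-QST it is any measurement on $\rho^{\otimes n}$. In I-QDT and I-QPT, any joint probe state enters $n$ copies of the device, and the outputs are measured jointly. We allow the experiment to be chosen at random, with the choice recorded. The outcome $x$ has a density

$$
p_x(X)=\operatorname{Tr}(T_xX^{\otimes n}),\qquad T_x\ge0.\tag{5}
$$

**Problem 1.** Determine
$$
R=\lim_{N\to\infty}N\,\inf\,\sup_X\ \mathbb E\|\hat X-X\|^2 .
$$
The infimum is over all estimators based on $N$ experiments, each of which may depend on earlier outcomes. We write $R_{\rm S}$, $R_{\rm D}$ and $R_{\rm P}$ for I-QST, I-QDT and I-QPT.

### C. The local problem

At $X>0$, the score $s\in\mathcal T$ is the gradient of $\ln p_x$ along $\mathcal T$. The Fisher information is the operator $FH=\mathbb E[s\langle s,H\rangle]$. A $\mathcal T$-valued statistic $Z$ is *locally unbiased* if the derivative of its mean along every $H\in\mathcal T$, namely $\mathbb E[Z\langle s,H\rangle]$, equals $H$. Define

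$$
r(X)=\inf_{\text{experiments}}\operatorname{Tr}F^{-1}
=\inf_{\text{experiments}}\ \inf_{Z\text{ locally unbiased}}\mathbb E\|Z\|^2 .
$$

The second equality is the Cramér–Rao bound, which is attained by $Z=F^{-1}s$. We may always center $Z$.

## III. Optimal solutions

### A. Algorithm design

Let $\bar r=\sup_{X>0}r(X)$ and fix a small $\epsilon>0$. The algorithm has four steps.

1. Randomize each output with probability $\epsilon$. This replaces $X$ by $X'=(1-\epsilon)X+\epsilon X_*$, which ranges over a compact convex set $K$ of positive definite matrices.
2. Use $\lceil N^{2/3}\rceil$ experiments for ordinary single-copy linear inversion. Project the result onto $K$ to obtain $Y$.
3. Choose an experiment with $\operatorname{Tr}F^{-1}\le\bar r+\epsilon$ at $Y$, and repeat it in the remaining rounds. Set $\tilde X=Y+F^{-1}\bar s$, where $\bar s$ is the average score at $Y$.
4. Project $(\tilde X-\epsilon X_*)/(1-\epsilon)$ onto the physical set.

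The experiments for Step 3 are constructed in Section III-B. The next statement is a minimax form of the argument in [2].

**Proposition 1.** The limit in Problem 1 exists and equals $\bar r$. The algorithm approaches it as $\epsilon\to0$.

*Proof.* On a compact set of positive definite physical matrices, $p_x/\operatorname{Tr}T_x$ is a polynomial with bounded coefficients that is bounded away from zero. The bounds are uniform in the outcome and the experiment. Hence the scores are uniformly bounded, the maps $X\mapsto F$ are equicontinuous, and

$$
p_x(X')/p_x(Y)=1+\langle s,X'-Y\rangle+O(\|X'-Y\|^2).\tag{6}
$$

In this proof, constants may depend on the dimensions, $n$ and $\epsilon$.

By compactness, a finite list of experiments suffices for Step 3. Step 2 averages bounded unbiased statistics, so $\mathbb E\|Y-X'\|^4=O(N^{-4/3})$. Given $Y$, (6) shows that $\tilde X$ has bias $O(\|X'-Y\|^2)$. It also shows that each summand $F^{-1}s$ has second moment at most $\bar r+\epsilon+O(\|X'-Y\|)$. Projection does not increase the error, so uniformly in $X$,
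$$
N\,\mathbb E\|\hat X-X\|^2\le(\bar r+\epsilon)/(1-\epsilon)^2+o(1).
$$

Conversely, fix $X>0$. Let $\mathcal F$ be the closure of the set of Fisher operators at $X$, which is compact and convex. Choose a smooth prior with finite Fisher information $F_{\rm pr}$. Take its support so close to $X$ that every Fisher operator varies there by at most $\epsilon$ in operator norm.

By the chain rule, the prior average of the Fisher information of any $N$-round protocol is at most $N(F+\epsilon I)$ for some $F\in\mathcal F$. The van Trees inequality [18] then bounds the Bayes MSE below by $\operatorname{Tr}(NF+N\epsilon I+F_{\rm pr})^{-1}$. Multiply by $N$, let $N\to\infty$, and then let $\epsilon\to0$. Compactness of $\mathcal F$ gives the lower bound $r(X)$. ∎

### B. Error analysis

We begin with states.

**Theorem 1.**

(a) For all $n$ and $d$, $R_{\rm S}\ge V_{n,d}$. The equality
$$
R_{\rm S}=V_{n,d}
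$$
holds for all $d$ when $n\le2$. For every $n$ there is $d_0(n)$ such that it holds for all $d\ge d_0(n)$.

(b) Uniformly for $n\le d^2$,
$$
R_{\rm S}=\big(1+O(\theta^{1/11})\big)\frac{d^2}{\Gamma_n}.
$$

*Proof.* By Proposition 1, it suffices to study $r(\rho)$ for $\rho>0$. Write $\Delta=\rho-I/d$.

#### 1) Lower bound

At $\rho=I/d$, put $\psi_x=T_x/\operatorname{Tr}T_x$. Then $\mathbb E\psi_x=(I/d)^{\otimes n}$ and $s=d\,\mu(\psi_x)^\circ$. Lemma 3 gives
$$
\operatorname{Tr}F=d^2\big(\mathbb E\|\mu(\psi_x)\|^2-n^2/d\big)\le d^2\gamma_{n,d}.
$$
Since $\operatorname{Tr}F^{-1}\ge(d^2-1)^2/\operatorname{Tr}F$, we get $R_{\rm S}\ge V_{n,d}$.

Lemma 5 with one-dimensional inputs gives $\gamma_{n,d}\le\Gamma_n+5n^{3/2}\sqrt\theta$ for $\theta\le1$. This proves the lower bound in (b).

#### 2) One and two copies

Use Keyl's measurement, and let $u$ be the first column of $U$. For $n=1$, the statistic $(d+1)(uu^\dagger)^\circ$ is locally unbiased by (3), and its squared norm is $V_{1,d}$.

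For $n=2$, we have $\gamma_{2,d}=3-3/d$. On the outcome $\lambda=(2)$, the density of $u$ is $\binom{d+1}2(u^\dagger\rho u)^2$. Put
$$
Z_+=\mathbf 1_{\lambda=(2)}\frac{(uu^\dagger)^\circ}{u^\dagger\rho u}.
$$
By (3), $Z_+$ is locally unbiased and $\mathbb E\langle Z_+,H\rangle^2=\|H\|^2/2$ for traceless $H$; compare [8, Eq. (5)].

On the outcome $\lambda=(1,1)$, let $P$ project onto the first two columns of $U$, and let $\xi$ be their normalized wedge product. The measurement density is $\binom d2\xi\xi^\dagger$. The operator $\binom d2\int P\otimes\xi\xi^\dagger\,dU$ acts on $\mathbb C^d\otimes\wedge^2\mathbb C^d$. It is unitarily invariant, vanishes on $\wedge^3\mathbb C^d$, and has trace $d(d-1)$. It therefore equals $3/(d+1)$ on the remaining irreducible component, whose dimension is $d(d^2-1)/3$.

Label the factors $0,1,2$. The element $(0\,1)+(0\,2)$ equals $-2$ on $\wedge^3\mathbb C^d$ and $1$ on the remaining component. So the operator is $(2+(0\,1)+(0\,2))/(d+1)$. Taking its partial trace against $\rho^{\otimes2}$ gives
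$$
\mathbb E\big[\mathbf 1_{\lambda=(1,1)}P^\circ\big]=\frac{(\rho-\rho^2)^\circ}{d+1}.
$$
The derivative of $(\rho-\rho^2)^\circ$ is $\mathcal K=(1-2/d)I-\mathcal J_\Delta$. Hence
$$
Z=\frac{d+1}3\,\mathbf 1_{\lambda=(1,1)}P^\circ+\Big(I-\frac{\mathcal K}3\Big)Z_+
$$
is locally unbiased. Its two terms are supported on disjoint events, and the first event has probability $(1-1/d-\|\Delta\|^2)/2$. Using (4),

$$
\begin{aligned}
\mathbb E\|Z\|^2
&=\frac{(d+1)^2(d-2)}{9d}\Big(1-\frac1d-\|\Delta\|^2\Big)
+\frac{2(d^2-1)(d+1)^2}{9d^2}+\frac{d^2-4}{9d}\|\Delta\|^2\\
&=V_{2,d}-\frac{(d-2)(d^2+d-1)}{9d}\|\Delta\|^2\ \le\ V_{2,d}.
\end{aligned}
$$

#### 3) Uniform upper bound

Lemma 1 gives

$$
r(\rho)\le 2d/n+2d^2/n^{3/2}.\tag{7}
$$

This proves (b) when $\theta$ is bounded away from zero. We may therefore assume that $\eta=\theta^{1/11}$ is smaller than a suitable absolute constant.

Work in an eigenbasis of $\rho$. Call an index $i$ *light* if $\rho_{ii}\le\eta^{-2}/d$. At most $\eta^2d$ indices are not light. Let $Q$ project onto the light indices, and apply to every copy the channel
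$$
\mathcal N(H)=(1-\eta)QHQ+\big(\operatorname{Tr}H-(1-\eta)\operatorname{Tr}QH\big)I/d .
$$
The state $\rho'=\mathcal N(\rho)$ is diagonal and satisfies $\eta I\le d\rho'\le2\eta^{-2}I$.

Apply Keyl's measurement to $\rho'^{\otimes n}$, with $G$ and $S$ as in (2). For $i\ne j$, put $F_{ij}=\mathbb E|S_{ij}|^2$. We claim that

$$
F_{ij}\ge(1-2\eta)^2\Gamma_n\quad\text{for all but }C\eta^2d^2\text{ pairs }i\ne j.\tag{8}
$$

Given $\lambda$, the density of $U$ is at most $(2\eta^{-3})^n$. Its relative entropy with respect to Haar measure is thus at most $3n/\eta$. By Lemma 2, we can couple $U$ to a Haar unitary $\tilde U$, independent of $\lambda$, so that
$$
\mathbb E\big[\|U-\tilde U\|^2\mid\lambda\big]\le Cn/(\eta d).
$$
Put $\tilde G=d\,\tilde U^\dagger\rho'\tilde U$ and $\tilde S=d\,\tilde U\operatorname{diag}(\lambda)\tilde U^\dagger$. Every corner of $G$ is at least $\eta I$, and $\|G-\tilde G\|\le4\eta^{-2}\|U-\tilde U\|$. Therefore

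$$
\begin{aligned}
\frac{\|S-\tilde S\|}{d}
&\le\sum_{j=1}^{\lambda_1}\big\|(G_{[\lambda'_j]})^{-1}-I\big\|+2\lambda_1\|U-\tilde U\|\\
&\le\frac1\eta\sum_{j=1}^{\lambda_1}\|\tilde G_{[\lambda'_j]}-I\|+\frac{6\lambda_1}{\eta^3}\|U-\tilde U\|.
\end{aligned}
$$

We have $\|d\rho'-I\|^2\le2d\eta^{-2}$, so (3) gives $\mathbb E\|\tilde G_{[k]}-I\|^2\le4k^2/(\eta^2d)$. The column lengths sum to $n$. Also $\sqrt n\|\rho'\|_\infty\le2\theta\eta^{-2}\le1$, so Lemma 4(b) gives $\mathbb E\lambda_1^2\le Cn$. Minkowski's inequality now yields

$$
\mathbb E\|S-\tilde S\|^2\le C\eta^{-7}dn^2\le C\eta^4d^2\Gamma_n.\tag{9}
$$

By (3) and Lemma 4(a), for $i\ne j$,
$$
\mathbb E|\tilde S_{ij}|^2\ge\Gamma_n-n^2/d\ge(1-\eta)^2\Gamma_n .
$$
Each pair violating the inequality in (8) thus contributes at least $\eta^2\Gamma_n$ to the left side of (9). This proves (8).

Call a pair $i\ne j$ *good* if both indices are light and the inequality in (8) holds. The law of $S$ is invariant under conjugation by diagonal unitaries. Hence, for a good pair,
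$$
\mathbb E\big[S_{ij}\operatorname{Tr}(S\mathcal N(H))\big]=(1-\eta)F_{ij}H_{ij}.
$$

We now randomize between two experiments.

- With probability $1-\eta$, perform the experiment above. Output $S_{ij}/((1-\eta)^2F_{ij})$ on good pairs and zero elsewhere.
- With probability $\eta$, use the estimator $\check\rho$ of Lemma 1. Output zero on good pairs and $(\check\rho-\rho)_{ij}/\eta$ elsewhere, including the diagonal.

The result is locally unbiased, so
$$
r(\rho)\le\frac{d^2}{(1-\eta)^3(1-2\eta)^2\Gamma_n}
+\frac1\eta\Big(\frac{2d}n+\frac{C\eta^2d^2+2d}{n^{3/2}}\Big)
=(1+O(\eta))\frac{d^2}{\Gamma_n}.
$$
Here we used $1/d\le\theta$. This proves (b).

#### 4) States close to $I/d$

In this step and the next, $n$ is fixed, $d$ is large, and constants may depend on $n$. We show that there is $\delta>0$, independent of $d$, such that Keyl's measurement has $\operatorname{Tr}F^{-1}\le V_{n,d}$ whenever $\|\Delta\|\le\delta$.

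For traceless Hermitian $H$, put $Y_H=d(U^\dagger HU)_{[n]}$. For a Haar unit vector $u$,
$$
\int(u^\dagger Hu)^6du=\frac{\sum_{\pi\in S_6}\prod_{\text{cycles }z}\operatorname{Tr}H^{|z|}}{d(d+1)\cdots(d+5)}\le\frac{720\|H\|^6}{d^6}.
$$
Polarization gives $\int\|Y_H\|^6dU\le C\|H\|^6$. Regarding $D_\lambda$ and $\Lambda_\lambda$ as functions of $n\times n$ matrices, (2) gives

$$
\langle H,FH\rangle=\sum_\lambda w_\lambda\int D_\lambda(I+Y_\Delta)\big(\operatorname{Tr}\Lambda_\lambda(I+Y_\Delta)Y_H\big)^2dU.\tag{10}
$$

The integrand is at least its second-order Taylor polynomial in $Y_\Delta$, minus $C\|Y_\Delta\|^3\|Y_H\|^2$. For $\|Y_\Delta\|\le1/2$ this is Taylor's theorem. Otherwise it follows from nonnegativity of the integrand, after enlarging $C$. By Hölder's inequality,

$$
F\ge F_0+F_1+F_2-C\|\Delta\|^3I,\qquad\|F_j\|_\infty\le C\|\Delta\|^j,\tag{11}
$$

where $F_j$ is homogeneous of degree $j$ in $\Delta$. By (3), $F_0=\phi I$ with $\phi=d^2\gamma_{n,d}/(d^2-1)$, and $\phi\to\Gamma_n$ as $d\to\infty$.

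The form $\langle H,F_1H'\rangle$ is unitarily invariant and trilinear in the traceless matrices $\Delta,H,H'$. It is therefore a combination of $\operatorname{Tr}\Delta HH'$ and $\operatorname{Tr}\Delta H'H$. Symmetry in $H,H'$ gives $F_1=\beta\mathcal J_\Delta$. Testing with $H=H'$ and $\Delta$ proportional to $\operatorname{diag}(2,-1,-1,0,\dots)$ shows that $|\beta|\le C$. By (4),

$$
\operatorname{Tr}F_1=0,\qquad\operatorname{Tr}F_1^2\le Cd\|\Delta\|^2.\tag{12}
$$

Next, sum the integrand of (10) over an orthonormal basis of traceless matrices $H$. The result is $d^2D_\lambda\cdot(\|\Lambda_\lambda\|^2-(\operatorname{Tr}\Lambda_\lambda)^2/d)$, evaluated at $I+Y_\Delta$. By (3), the covariance of $Y_\Delta$ is $\|\Delta\|^2(I+O(1/d))$. Also $w_\lambda=\mathrm{Pl}(\lambda)+O(1/d)$. Hence

$$
\operatorname{Tr}F_2=d^2\|\Delta\|^2\big(\alpha_n+O(1/d)\big),\qquad
\alpha_n=\tfrac12\,\mathbb E_{\rm Pl}\,\nabla^2\big(D_\lambda\|\Lambda_\lambda\|^2\big)(I),\tag{13}
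$$

where $\nabla^2$ is the Laplacian on $n\times n$ Hermitian matrices.

We show that $\alpha_n>0$. Put $h=\ln D_\lambda$ and $b_{ij}=\min(\lambda_i,\lambda_j)$. At $G=\operatorname{diag}(t)$, the Hessian of $h$ is the form $Y\mapsto-\sum_{i,j}b_{ij}|Y_{ij}|^2/(t_it_j)$. Moreover,
$$
\sum_{i,j}b_{ij}=\|\lambda'\|^2,\qquad\sum_{i,j}b_{ij}(\lambda_i+\lambda_j)=n^2+\sum_{i,j}b_{ij}^2 .
$$
At $G=I$ we therefore have

$$
\begin{aligned}
\tfrac12\nabla^2\big(e^h\|\nabla h\|^2\big)
&=\tfrac12\big(\nabla^2h+\|\nabla h\|^2\big)\|\nabla h\|^2+2\operatorname{Hess}h(\nabla h,\nabla h)\\
&\qquad+\|\operatorname{Hess}h\|^2+\langle\nabla h,\nabla\nabla^2h\rangle\\
&=\tfrac12\big(\|\lambda\|^2-\|\lambda'\|^2\big)\|\lambda\|^2-2\sum_i\lambda_i^3+n^2+2\sum_{i,j}b_{ij}^2 .
\end{aligned}
$$

Give the box $(i,j)$ the coordinates $x=j-\frac12$ and $y=i-\frac12$, so that $c=x-y$. With sums on the right running over boxes,
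$$
\tfrac12(\|\lambda\|^2-\|\lambda'\|^2)=\sum c,\qquad
\sum_i\lambda_i^3=\sum\big(3x^2+\tfrac14\big),\qquad
\sum_{i,j}b_{ij}^2=4\sum xy .
$$
The coefficient of the identity in $J_kJ_l$ is $(k-1)\delta_{kl}$. Thus $\mathbb E_{\rm Pl}(\sum c)^2=\mathbb E_{\rm Pl}\sum c^2=\binom n2$. Since $\mathrm{Pl}$ is invariant under transposition,

$$
\begin{aligned}
\alpha_n&=\binom n2-\Big[3\binom n2+6\,\mathbb E_{\rm Pl}\sum xy+\frac n2\Big]+n^2+8\,\mathbb E_{\rm Pl}\sum xy\\
&=\frac n2+2\,\mathbb E_{\rm Pl}\sum xy>0 .
\end{aligned}
$$

For small $\|\Delta\|$, expand the inverse of the right side of (11). By (12) and (13),
$$
\operatorname{Tr}F^{-1}\le V_{n,d}-\frac{d^2\|\Delta\|^2}{\phi^2}\Big(\alpha_n-\frac Cd-C\|\Delta\|\Big).
$$
This gives the required $\delta$.

#### 5) States far from $I/d$

Suppose that $\|\Delta\|>\delta$. The largest eigenvalue of $\rho$, with eigenvector $|1\rangle$, is at least $\operatorname{Tr}\rho^2\ge\delta^2$. Put
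$$
Q=I-|1\rangle\langle1|,\qquad w=\operatorname{Tr}Q\rho\le1-\delta^2,\qquad\sigma=Q\rho Q/w .
$$
Measuring $\{Q,I-Q\}$ on each copy leaves $k\sim\operatorname{Bin}(n,w)$ copies of $\sigma$.

For $k\ge1$, Step 3 in dimension $d-1$ gives a centered, locally unbiased statistic $Z_k$ at $\sigma$. Its second moment is at most $(1+o(1))d^2/\Gamma_k$, uniformly in $\sigma$ as $d\to\infty$. Set $\Gamma_0=0$ and $Z=w\Gamma_kZ_k/\mathbb E\Gamma_k$. Because each $Z_k$ is centered, the derivative of $\mathbb EZ$ along $H$ is $w$ times that of $\sigma$, namely $QHQ+H_{11}\sigma$. By Lemma 4(c),
$$
\mathbb E\|Z\|^2\le(1+o(1))\frac{w^2d^2}{\mathbb E\Gamma_k}\le(1+o(1))\frac{d^2}{\Gamma_n+\delta^2}.
$$

The remainder $H-QHQ-H_{11}\sigma$ depends only on the first row of $H$. Lemma 1 estimates it with second moment $O(d)$. Perform that experiment with probability $d^{-1/2}$ and the previous one otherwise, dividing each statistic by its probability. Then
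$$
r(\rho)\le(1+o(1))\frac{d^2}{\Gamma_n+\delta^2}+O(d^{3/2}).
$$
For large $d$ this is smaller than $V_{n,d}=(1+o(1))d^2/\Gamma_n$. Together with Step 4, this proves (a). ∎

We next treat detectors. The factor $\kappa_d$ also appears in the single-copy probe design of [4].

**Theorem 2.** For all $n$, $d$ and $L$,
$$
R_{\rm D}=\Big(1-\frac1L\Big)\frac{\kappa_d}{n}.
$$

*Proof.* We state both halves so that they also apply to processes.

#### 1) Upper bound

Draw $v$ from a finite weighted projective 2-design and use the probe $v^{\otimes n}$. Put $W_v=d((d+1)vv^\dagger-I)$. Then $\|W_v\|^2=\kappa_d$, and $\mathbb E[(v^\dagger Bv)W_v]=B$ for every $B$.

Given $v$, the outputs are $n$ copies of one full-rank state. If $Z_v$ is locally unbiased for that state, then $Z_v\otimes W_v^T$ is locally unbiased for $X$. Hence

$$
r(X)\le\kappa_d\max_v\mathbb E\|Z_v\|^2.\tag{14}
$$

For a detector, take $Z_v$ to be the centered outcome frequencies. Their second moment is at most $(1-1/L)/n$.

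#### 2) Lower bound

Consider $X=\rho_0\otimes I$, a device with constant output $\rho_0>0$. Fix a probe with marginals $\sigma_k$ and a measurement of the outputs. Let $s_k$ be the score of this measurement at $\rho_0^{\otimes n}$ with respect to the $k$-th factor. When one use of the device is differentiated, the other uses discard their inputs. Therefore $s=\sum_ks_k\otimes\sigma_k^T$.

Let $\mathcal V$ be a $q$-dimensional space of output perturbations, and let $s_k^{\mathcal V}$ be the projection of $s_k$ onto it. Suppose that

$$
\mathbb E\Big\|\sum_ks_k^{\mathcal V}\otimes a_k\Big\|^2\le g\tag{15}
$$

for every measurement and all real vectors $a_k$ of norm at most one.

Split $\sigma_k=I/d+\sigma_k^\circ$. The corresponding two diagonal blocks of $F$ have dimensions $q$ and $q(d^2-1)$. Their traces are at most $g/d$ and $g(1-1/d)$, and these bounds survive randomization. Using $(F^{-1})_{ii}\ge1/F_{ii}$ and Cauchy–Schwarz,

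$$
r(X)\ge\frac{q^2}g\Big(d+\frac{(d^2-1)^2}{1-1/d}\Big)=\frac{\kappa_dq^2}{g}.\tag{16}
$$

For a detector, take $\rho_0=I/L$ and $q=L-1$. By data processing, we may assume that all labels $l_k$ are recorded. The scores $s_k=L|l_k\rangle\langle l_k|-I$ are independent and centered, with squared norm $L(L-1)$. So (15) holds with $g=nL(L-1)$, and (16) matches the upper bound. ∎

**Theorem 3.**

(a) The equality
$$
R_{\rm P}=\kappa_dV_{n,d}
$$
holds for all $d$ when $n\le2$. For every $n$, it holds when $d\ge\max\{d_0(n),\,2(n^4+1)n!\}$.

(b) For all $n$ and $d$,
$$
\kappa_d\frac{2(d-1)}n\le R_{\rm P}\le\kappa_dR_{\rm S}\le\kappa_d\Big(\frac{2d}n+\frac{2d^2}{n^{3/2}}\Big).
$$
In particular, $R_{\rm P}\sim2d^5/n$ when $d\to\infty$ and $n/d^2\to\infty$.

*Proof.* Inequality (14) gives $R_{\rm P}\le\kappa_dR_{\rm S}$. The upper bounds then follow from Theorem 1 and (7).

#### 1) Lower bound in (a)

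Take $\rho_0=I/d$ and $q=d^2-1$. Let $\psi$ be the observed effect of the output measurement, normalized to unit trace. Then $\mathbb E\psi=(I/d)^{\otimes n}$ and $s_k=d(\psi^{(k)})^\circ$. Put
$$
t_{kl}=\operatorname{Tr}\psi^{(k)}\psi^{(l)}\in[0,1],\qquad M_{kl}=\mathbb Et_{kl}-1/d .
$$
The left side of (15) is at most $d^2\sum_{k,l}|M_{kl}|$. By (16), it suffices to prove

$$
\sum_{k,l}|M_{kl}|\le\gamma_{n,d}.\tag{17}
$$

Lemma 3 gives $\sum M_{kl}\le\gamma_{n,d}$, and the diagonal entries are nonnegative. So we may assume that $M_{kl}<0$ for some $k\ne l$.

For $n=2$, the left side of (17) is then $\mathbb E\|\psi^{(1)}-\psi^{(2)}\|^2$. Let $z=\operatorname{Tr}\psi\Pi_{(1,1)}$. For Hermitian $H$, the operator $H^{[1]}-H^{[2]}$ exchanges the symmetric and antisymmetric subspaces, and its operator norm is at most $\sqrt2\|H\|$. Cauchy–Schwarz gives $\|\psi^{(1)}-\psi^{(2)}\|^2\le8z(1-z)$. Since $\mathbb Ez=(1-1/d)/2$, concavity bounds the mean by $2(1-d^{-2})\le3(1-1/d)=\gamma_{2,d}$.

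For general $n$, we have $\|\mu(\psi)\|^2\le n^2-2(1-t_{kl})$, so $n-\|\mu(\psi)\|\ge(1-t_{kl})/n$. The correction term in Lemma 3 is therefore at least $(\operatorname{Tr}\psi\Pi_{(n)}-2t_{kl})/n^2$. Now $w_{(n)}\ge1/n!$ and $\mathbb Et_{kl}<1/d$. Every entry of $M$ is at least $-1/d$. Hence
$$
\sum_{k,l}|M_{kl}|\le\gamma_{n,d}-\frac1{n^2}\Big(\frac1{n!}-\frac2d\Big)+\frac{2n^2}d .
$$
This gives (17) when $d\ge2(n^4+1)n!$.

#### 2) Lower bound in (b)

Take $\rho_0>0$ diagonal, with first entry $p$. Let $\mathcal V$ consist of the Hermitian matrices supported on the entries $(1,j)$ and $(j,1)$ with $j>1$, so that $q=2(d-1)$.

For real numbers $a_k$, put $A=\sum_ka_k(|j\rangle\langle1|)^{[k]}$. If $E_x$ is the observed effect, then
$$
\sum_ka_k(s_k)_{1j}=\frac{\operatorname{Tr}(E_xA\rho_0^{\otimes n})}{p\operatorname{Tr}(E_x\rho_0^{\otimes n})}.
$$
By Cauchy–Schwarz, its mean squared modulus is at most $p^{-2}\operatorname{Tr}(A\rho_0^{\otimes n}A^\dagger)=\sum_ka_k^2/p$. Summing over $j$ and over the coordinates of vector-valued $a_k$ gives (15) with $g=2(d-1)n/p$. Apply (16) and let $p\to1$. ∎

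### C. Extension to sequential experiments and distinct devices

Now let each experiment call the process $n$ times, with arbitrary ancillas and arbitrary operations between calls. Denote the resulting constant by $R_{\rm P}^{\rm seq}$. Such experiments still have the form (5), so Proposition 1 applies.

**Theorem 4.** Uniformly for $n\le d^2$, both $R_{\rm P}^{\rm seq}$ and $R_{\rm P}$ equal
$$
\big(1+O(\theta^{1/11})\big)\frac{d^6}{\Gamma_n}.
$$

*Proof.* We have $R_{\rm P}^{\rm seq}\le R_{\rm P}\le\kappa_dR_{\rm S}$, so Theorem 1(b) gives the upper bound.

Let $A_k$ and $B_k$ be the input and output of call $k$. By [19], every sequential experiment satisfies
$$
\int T_x=I_{B_n}\otimes\Xi_n,\qquad
\operatorname{Tr}_{A_k}\Xi_k=I_{B_{k-1}}\otimes\Xi_{k-1},\qquad
\operatorname{Tr}\Xi_1=1
$$
for some positive operators $\Xi_k$.

At $X=I/d$, put $\psi_x=T_x/\operatorname{Tr}T_x$. The state $\omega=\mathbb E\psi_x=d^{-n}\int T_x$ has marginal $d^{-k}I_{B_k}\otimes\Xi_k$ on the first $k$ pairs. It therefore satisfies the hypothesis of Lemma 5.

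The score is the projection of $d\,\mu(\psi_x)$ onto $\mathcal T$. Lemma 3 in local dimension $d^2$ and Lemma 5 give
$$
\operatorname{Tr}F\le d^2\big(\Gamma_n+5n^{3/2}\sqrt\theta\big).
$$
Since $\dim\mathcal T=d^4-d^2$, the inequality $\operatorname{Tr}F^{-1}\ge(d^4-d^2)^2/\operatorname{Tr}F$ finishes the proof. ∎

**Corollary 1.** In D-QST, D-QDT and D-QPT, the minimax constant for an object of dimension $d$ is, respectively,
$$
V_{1,d}=\frac{(d-1)(d+1)^2}{d},\qquad\Big(1-\frac1L\Big)\kappa_d,\qquad\kappa_dV_{1,d}.
$$
These values are attained simultaneously for all the distinct objects.

*Proof.* For the upper bounds, run the $n=1$ algorithms side by side. For the lower bounds, fix every other object at its $X_*$. The other outputs are then known states independent of the probe, so each experiment reduces to one with $n=1$. ∎

## IV. Examples

**Two copies.** This is the main setting of [1]. In every dimension,
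$$
R_{\rm S}=\frac{(d-1)(d+1)^2}{3d},\qquad
R_{\rm D}=\frac{L-1}{2L}\kappa_d,\qquad
R_{\rm P}=\kappa_dR_{\rm S}.
$$
For the same total number of copies, pairing lowers the minimax MSE of states and processes by exactly one third. It leaves that of detectors unchanged.

For qubits, $R_{\rm S}=3/2$, which agrees with the worst case of the bound in [8]. A three-outcome qubit detector has $R_{\rm D}=20/3$, and a qubit process has $R_{\rm P}=30$.

Keyl's measurement commutes with the exchange of the two copies. The optimal state measurement thus fails the weak informational completeness condition assumed in [1].

**Large dimension.** The table lists the coefficient of $d^2/N$ in the worst-case MSE of I-QST, as $d\to\infty$. The first row is the bound $\mathbb E_{\rm Pl}[\lambda'_1]/n^2$ that follows from [11].

| $n$ | 2 | 3 | 4 | $n\to\infty$ |
|---|---|---|---|---|
| Bound from [11] | $3/8$ | $2/9$ | $29/192$ | $2\,n^{-3/2}$ |
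| Optimal value $1/\Gamma_n$ | $1/3$ | $3/16$ | $6/49$ | $\frac{27\pi^2}{256}n^{-3/2}$ |

## V. Conclusion

We replaced the $O(1/N)$ guarantees of generalized collective tomography by optimal constants. For identical states and trace-preserving processes, these are exact for two copies, and for any fixed number of copies in large dimension. For detectors and for distinct objects, they are exact for all parameters.

Our proof does not give a numerical value for $d_0(n)$ when $n\ge3$. When $n$ is comparable to $d^2$, we determine only the order of the constants for states and processes. The constants for non-trace-preserving processes and for ancilla-assisted detectors are not determined here.

## Appendix: Several lemmas

**Lemma 1** ([11, Theorems 1.3 and 1.4], with $\mathbb E\lambda'_1\le2\sqrt n$). There is a measurement on $\rho^{\otimes n}$ with a Hermitian, unit-trace, unbiased estimator $\check\rho$ such that, in every orthonormal basis,
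$$
\mathbb E|\check\rho_{ij}-\rho_{ij}|^2\le\frac{\rho_{ii}+\rho_{jj}}n+\frac2{n^{3/2}}.
$$

**Lemma 2** (the logarithmic Sobolev inequality of [20], combined with [21]). Suppose that the law of a $d\times d$ unitary $U$ has relative entropy at most $h$ with respect to Haar measure. Then $U$ can be coupled to a Haar unitary $\tilde U$ with $\mathbb E\|U-\tilde U\|^2\le Ch/d$.

The next lemma adds a correction term to [10, Lemma 6.1].

**Lemma 3.** For every state $\psi$ on $n$ systems of equal dimension, with $a_\lambda=\operatorname{Tr}\psi\Pi_\lambda$,
$$
\|\mu(\psi)\|^2\le\sum_\lambda a_\lambda\|\lambda\|^2-a_{(n)}\big(n-\|\mu(\psi)\|\big)^2 .
$$

*Proof.* The operator $\sum_kH^{[k]}$ commutes with every $\Pi_\lambda$. Thus $\mu=\mu(\psi)=\sum a_\lambda\mu_\lambda$, where $\mu_\lambda=\mu(\Pi_\lambda\psi\Pi_\lambda/a_\lambda)$ and zero terms are omitted.

On the block $\lambda$, the eigenvalues of $\sum_kH^{[k]}$ are inner products of the spectrum of $H$ with weights majorized by $\lambda$. Hence $\|\mu_\lambda\|\le\|\lambda\|$. Now
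$$
\sum a_\lambda\|\lambda\|^2-\|\mu\|^2=\sum a_\lambda\big(\|\lambda\|^2-2\langle\mu_\lambda,\mu\rangle+\|\mu\|^2\big)\ge\sum a_\lambda(\|\lambda\|-\|\mu\|)^2 .
$$
Keep only the term $\lambda=(n)$. ∎

**Lemma 4.** Let $\lambda$ be obtained by measuring $\{\Pi_\lambda\}$ on $\rho^{\otimes n}$.

(a) $\mathbb E\|\lambda\|^2\ge\Gamma_n$.

(b) If $\|\rho\|_\infty\le n^{-1/2}$, then $\Pr(\lambda_1\ge t)\le2^{-t}$ for integers $t\ge16\sqrt n$. The same bound holds under $\mathrm{Pl}$.

(c) If $k\sim\operatorname{Bin}(n,w)$, then $\mathbb E\Gamma_k\ge w^2\Gamma_n+w(1-w)$.

(d) $\Gamma_n/n^{3/2}\to256/(27\pi^2)$.

*Proof.* (a) Generate the letters as a nondecreasing function of uniform real variables. Increasing subsequences remain weakly increasing. By Greene's theorem, the shape of the word majorizes that of the real sequence, so its norm is at least as large.

(b) A fixed set of $t$ positions is weakly increasing with probability
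$$
\frac1{t!}\sum_{\pi\in S_t}\prod_{\text{cycles }z}\operatorname{Tr}\rho^{|z|}\le\frac1{t!}\prod_{j<t}(1+j\|\rho\|_\infty).
$$
For real letters this probability is $1/t!$. A union bound gives
$$
\Pr(\lambda_1\ge t)\le\big(e^2n(1+t/\sqrt n)/t^2\big)^t\le2^{-t}.
$$

(c) Take $n$ uniform real letters, with shape $\lambda$. Keep each independently with probability $w$, and let $\nu$ be the shape of the remaining sequence. Given the original letters, Greene's theorem gives $\mathbb E\sum_{i\le j}\nu_i\ge w\sum_{i\le j}\lambda_i$. Summation by parts gives $\mathbb E\langle\nu,\lambda\rangle\ge w\Gamma_n$. Hence
$$
\mathbb E\Gamma_k=\mathbb E\|\nu\|^2\ge w^2\Gamma_n+\mathbb E\|\nu-w\lambda\|^2\ge w^2\Gamma_n+\mathbb E(k-wn)^2/n .
$$
The last term is $w(1-w)$.

(d) By transposition symmetry, $\Gamma_n$ is the Plancherel mean of $\iint(x+y)\,dx\,dy$ over the diagram. Rescale the diagram by $n^{-1/2}$. The Logan–Shepp–Vershik–Kerov theorem [16] states that its boundary converges uniformly in probability to $x+y=\Omega(x-y)$, where
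$$
\Omega(u)=\tfrac2\pi\big(u\arcsin\tfrac u2+\sqrt{4-u^2}\big)\quad(|u|\le2)
$$
and $\Omega(u)=|u|$ otherwise. Part (b) gives bounded support with probability tending to one, and uniform integrability. Substituting $u=2\sin\varphi$, the limit is
$$
\frac14\int_{-2}^2(\Omega^2-u^2)\,du
=\frac{16}{\pi^2}\int_0^{\pi/2}(\varphi\sin\varphi+\cos\varphi)^2\cos\varphi\,d\varphi-\frac43 .
$$
The last integral equals $\pi^2/12+16/27$, which gives the claim. The same limit underlies Romik's count of Robinson–Schensted bumping steps [22]. ∎

**Lemma 5.** Let $\omega$ be a state on $n$ pairs $A_kB_k$, where $\dim B_k=d$ and the $A_k$ have a common dimension. Suppose that, for each $k$, its marginal on the first $k$ pairs has $I_{B_k}/d$ as a tensor factor. Let $S_n$ permute the pairs. If $n\le d^2$, then
$$
\sum_\lambda\operatorname{Tr}(\omega\Pi_\lambda)\|\lambda\|^2\le\Gamma_n+5n^{3/2}\sqrt\theta .
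$$

*Proof.* Write $\omega(f)=\operatorname{Tr}(\omega f)$. Measuring $\{\Pi_{\mathsf T}\}$ gives a random standard tableau. Let $P_k$ be the law of its first $k$ boxes.

*Comparison with Plancherel growth.* Each $f\in\mathbb C[S_k]$ has a unique expansion
$$
f=f_0+\sum_{l=1}^{k-1}(l\,k)f_l,\qquad f_l\in\mathbb C[S_{k-1}].
$$
Put $E_kf=f_0$. Then $E_k(f^\dagger f)=\sum_{l\ge0}f_l^\dagger f_l$.

Tracing out $B_k$ gives $\omega((l\,k)f_l)=d^{-1}\omega(W_{lk}f_l)$, where $W_{lk}$ swaps $A_l$ and $A_k$. Its modulus is at most $d^{-1}\omega(f_l^\dagger f_l)^{1/2}$. By Cauchy–Schwarz,

$$
|\omega(f)-\omega(E_kf)|^2\le\frac{k-1}{d^2}\,\omega\big(E_k(f^\dagger f)\big).\tag{18}
$$

Let $\mathsf T$ have shape $\lambda\vdash k$, and let deleting box $k$ give $\mathsf T^-$ of shape $\nu$. The character formula for $\Pi_\lambda$ and the branching rule give
$$
E_k\Pi_{\mathsf T}=\frac{m_\lambda}{k\,m_\nu}\Pi_{\mathsf T^-}.
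$$
So $\tilde P_k(\mathsf T)=\omega(E_k\Pi_{\mathsf T})$ is the law $P_{k-1}$ followed by one step with transition probabilities $m_\lambda/(km_\nu)$. Using these transitions at every step would produce the shape law $\mathrm{Pl}$.

Apply (18) to $f=\sum h(\mathsf T)\Pi_{\mathsf T}$ for a real function $h$:

$$
\big|\mathbb E_{P_k}h-\mathbb E_{\tilde P_k}h\big|^2\le\frac{k-1}{d^2}\,\mathbb E_{\tilde P_k}h^2.\tag{19}
$$

It follows that $\mathrm{KL}(P_k\|\tilde P_k)\le\chi^2(P_k\|\tilde P_k)\le(k-1)/d^2$. By the chain rule and data processing, the final shape has relative entropy at most $n^2/(2d^2)$ with respect to $\mathrm{Pl}$.

*Truncated rows.* Put $t=\lceil\sqrt{2n/\theta}\,\rceil$ and $\zeta(y)=y^2-(y-t)_+^2$. On $[0,\infty)$ this function is convex, with $0\le\zeta'\le2t$. Let $\Phi(\lambda)=\sum_i\zeta(\lambda_i)$.

If two words differ in one letter, Greene's theorem shows that the partial row sums of their shapes $\lambda,\nu$ differ by at most one. Summation by parts gives
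$$
\Phi(\lambda)-\Phi(\nu)\le\sum_i\zeta'(\lambda_i)(\lambda_i-\nu_i)\le2t .
$$
The bounded differences inequality [23] gives $\ln\mathbb E_{\rm Pl}e^{a(\Phi-\mathbb E_{\rm Pl}\Phi)}\le a^2nt^2/2$. The variational formula for relative entropy then yields

$$
\mathbb E_{P_n}\Phi\le\Gamma_n+t\,n^{3/2}/d.\tag{20}
$$

*Long rows.* A box $(i,j)$ with $j>t$ has $i\le n/t\le t/2$. Its content is thus at least $\max(j-t,\,t/2)$. With $h_k=c_k\mathbf 1_{c_k\ge t/2}$,
$$
\sum_i(\lambda_i-t)_+^2\le2\sum_kh_k .
$$
Since $E_kJ_k^2=k-1$, we have $\mathbb E_{\tilde P_k}c_k^2=k-1$. By (19), $\mathbb E_{P_k}h_k\le(k-1)(2/t+1/d)$. Combining this with (20),
$$
\mathbb E_{P_n}\|\lambda\|^2\le\Gamma_n+\frac{t\,n^{3/2}}d+\frac{2n^2}t+\frac{n^2}d\le\Gamma_n+5n^{3/2}\sqrt\theta .\qquad∎
$$
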